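# Minimum Punishments for Attack Prevention in Collaborative Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Colluding secondary users can exploit collaborative spectrum sensing by falsifying their reports and by transmitting against the fusion center's decision. Duan, Min, Huang and Shin prevent such attacks without identifying the attackers. However, the fine in their direct mechanism and the patience required by their indirect mechanism both grow exponentially with the number of users $N$.

We study the least that is needed in their model, which has identical sensors, independent slots, and a collision penalty that makes the OR-rule optimal. Under a mild size condition, we find the exact minimum span of single-slot payments over all public reporting protocols. In their non-aggressive transmission case, it is below the value of one slot. The optimal mechanism makes zero-mean payments under honest behavior, and no improvement is possible without such payments.

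We also give a payment-free mechanism that prevents all attacks with a horizon linear in $N$. It threatens to raise the missed detection probability to a fixed cap, and its horizon is asymptotically optimal for that cap among mechanisms that never harm an honest network. Further results cover approximate prevention by termination alone, correlated traffic, and unequal sensors.

## I. Introduction

In a cognitive radio network (CRN), secondary users (SUs) pool their measurements at a fusion center to decide whether a primary user (PU) occupies a channel. Pooling makes the decision reliable, and this reliability also helps an attacker. An SU who overhears that everyone else sensed an idle channel can report "busy", keep the others silent, and use the channel alone.

Duan et al. [1] counter this attack by punishing all SUs when a collision follows a "busy" announcement. Their *direct* punishment is a fine, and their *indirect* punishment ends collaborative sensing. Since a well-informed attacker almost never collides, the fine must be huge, or the attacker must be extremely patient. In this paper we determine how far these requirements can be lowered. As in [1], the fusion center commits to a mechanism and observes only reports and collisions, and honest SUs follow its decisions.

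Sections II and III give the model and the benchmark. Our results are as follows, and Table I illustrates them.

- *Optimal direct punishment:* Section IV gives a closed formula for the minimum span of payments, under a size condition that holds for all large $N$. The span is less than $1+\rho C_b^{th}$, where $C_b^{th}$ is the threshold of [1] and $\rho$ is roughly the product of the two sensing error probabilities. In the non-aggressive transmission case of [1], it is less than $1$.
- *Indirect punishment with a linear horizon:* Section V-A prevents all attacks, at no cost to an honest network, once the horizon $\delta/(1-\delta)$ is of order $N/\beta$. Here $\delta$ is the discount factor, and $\beta$ is a fixed cap on missed detections during a punishment. We prove an asymptotically matching lower bound.
- *Approximate prevention by termination:* Section V-B keeps the punishment of [1] and changes its trigger. In the non-aggressive case, if termination hurts the attackers, their relative gain and an honest network's relative loss are $O(\sqrt{1-\delta})$. This order is optimal on an explicit range of $\delta$.
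- *General traffic and sensors:* Appendix D extends exact prevention to correlated traffic and unequal sensors. The payment-free version requires bounds on the conditional channel probabilities. Correlated traffic was left open in [1].

**Table I.** Requirements for preventing all attacks by one attacker, with $(P_I,P_f,P_m,C_p,N)=(0.6,0.08,0.08,6\times10^{10},11)$ as in [1].

| Mechanism | Duan et al. [1] | This paper |
|---|---|---|
| Direct: span of payments | $6.3\times10^{11}$ | $0.91$ |
| Indirect: horizon in slots | $5.4\times10^{14}$ | $265$ (with $\beta=0.1$) |

### A. Related Work

The closest work is [1], whose theorems we number as in its arXiv version. Wang et al. [2] later used a moral hazard model to design moderate punishments through joint control of sensing and access. Althunibat et al. [3] identified attackers and punished them individually. Nadendla et al. [4] designed spectrum auctions that elicit sensing results. To our knowledge, these works do not determine the minimum payments or patience needed against the colluding attackers of [1].

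We use several known ideas. Aligning each user with total welfare through payments goes back to Groves [5] and Holmström [6], and Athey and Segal [7] gave a dynamic version. Abreu [8] showed the value of the harshest available continuation. Statistical triggers appear in Radner [9] and recently in Capitaine et al. [10], and ours uses Page's cumulative sum [11]. Square-root rates in $1-\delta$ are known for other repeated games and mechanisms [12], [13]. Lemma 1 is a form of the classical fact that OR cannot be computed privately [14]. Our contributions are the mechanisms for the sensing problem and the matching lower bounds.

## II. Preliminary

### A. CRN Model and Assumptions

There are $N\ge2$ SUs. In each slot the channel is idle with probability $P_I\in(0,1)$, and slots are independent. SU $i$ obtains a decision $D_i\in\{0,1\}$, where $1$ means busy. Given the channel state, the decisions are independent, with false alarm probability $P_f>0$ and missed detection probability $P_m>0$. We assume $P_f+P_m<1$. We write $D=(D_1,\dots,D_N)$, and $e_j$ denotes the $j$th unit vector.

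A slot has two phases.

- *Phase I (Sensing):* The SUs report, and the fusion center announces $\mathcal H_0$ (idle) or $\mathcal H_1$ (busy).
- *Phase II (Access):* Honest SUs transmit exactly when $\mathcal H_0$ is announced. On an idle channel, the transmitting SUs share a unit rate equally. On a busy channel, any transmission causes a collision, and every SU pays $C_p$ to the PU.

Attackers choose their reports and transmissions jointly. We measure their reward *per member*. For $1\le M<N$, a mechanism is **$M$-proof** if honest behavior maximizes the expected reward of every set of attackers of size between $M$ and $N-1$. Thus a $1$-proof mechanism needs no knowledge of the number of attackers. Throughout,
$$g=\frac1M-\frac1N .$$

### B. Reporting Protocols

Our mechanisms use one report per SU, and they work even if the attackers learn all of $D$ before reporting.

One might hope to do better by revealing less, for example by stopping at the first busy report. The lower bounds in Theorems 1 and 2 therefore cover every *public protocol*. Such a protocol exchanges a bounded number of messages from a finite alphabet, one at a time, and ends with the announcement. The transcript so far determines the next speaker. An honest SU's message depends on the transcript, its own decision and its private coins. The center's message depends on the transcript and its own coins.

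Reporting in a fixed order is one such protocol. Allowing the attackers to delay their reports only enlarges their set of strategies.

## III. Decision Fusion Rule and Benchmark

If $k$ SUs sense a busy channel, the posterior odds of idle against busy are
$$L_k=\frac{P_I}{1-P_I}\Big(\frac{1-P_f}{P_m}\Big)^N\rho^k,\qquad \rho=\frac{P_fP_m}{(1-P_f)(1-P_m)}<1 .$$
Except in Appendix D, we assume Condition I of [1]:
$$L_1/N<C_p<L_0/N. \tag{1}$$
The optimal rule is then the OR-rule, which announces $\mathcal H_0$ exactly when $D=0$. A protocol *implements* this rule if it does so almost surely under honest behavior. Each SU then earns
$$v=\frac qN-(1-P_I)P_m^NC_p>0,\qquad q=P_I(1-P_f)^N,$$
per slot. For $\delta\in(0,1)$, let $V=v/(1-\delta)$, and call $h=\delta/(1-\delta)$ the *horizon*. The *non-aggressive transmission* case of [1] is $C_p>L_1/M$. It is compatible with (1) exactly when $M>\rho N$.

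Under (1), the fine threshold in [1, Theorem 2] is
$$C_b^{th}(M)=gL_0. \tag{2}$$
Let $a\ge0$ be the best expected per-slot reward of $M$ attackers when the honest SUs neither report nor transmit. In the non-aggressive case, the condition in [1, Theorem 3] is
$$h(v-a)>gL_0,\qquad\text{which forces}\qquad h>\frac{Ng}{(1-P_I)P_m^N}. \tag{3}$$
For fixed $P_I,P_f,P_m$, both requirements grow exponentially in $N$.

## IV. Attack-Prevention Mechanism: An Optimal Direct Punishment

A *direct mechanism* consists of a protocol implementing the OR-rule and a payment to each SU. The payment may have either sign. It depends on the slot's transcript and on whether a collision occurred. Since slots are independent, it suffices to study one slot.

The *span* of the mechanism is the largest difference between two possible payments to the same SU. A fine $C_b$ as in [1] has span $C_b$.

**Theorem 1.** *Let $1\le M<N$, $Q=L_1/M-C_p$ and $G=L_0-L_1$. Assume (1) and $G\ge1$. The minimum span of an $M$-proof direct mechanism is*
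$$S^*(M)=\max\Big\{\frac{gL_0}{1+L_0},\ \ g+\frac QG,\ \ g+Q\Big\}. \tag{4}$$
*It is attained with one report per SU and the payments in Table II. Among mechanisms that make no payments under honest behavior, the minimum span is $gL_0$.*

**Table II.** Optimal payment to every SU.

| Outcome | If $Q\ge0$ | If $Q<0$ |
|---|---|---|
| $\mathcal H_0$, no collision | $g$ | $S^*$ |
| $\mathcal H_0$, collision | $-Q$ | $L_0(g-S^*)$ |
| $\mathcal H_1$, no collision | $0$ | $0$ |
| $\mathcal H_1$, collision | $-Q$ | $0$ |

Appendix A contains the proof. An attacker who silences the others forfeits a bonus in every such slot. A fine, in contrast, reaches the attacker only with probability $1/(1+L_0)$.

The center can charge a constant fee equal to the expected payment under honest behavior. This changes neither the incentives nor the span. The center then breaks even in expectation, each SU still earns $v$, and no net payment exceeds $S^*$ in absolute value.

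Ties can be removed at arbitrarily small extra span. Rewards are affine in the payments, so mixing in a small weight of the mechanism of [1], with $C_b>gL_0$, makes every attack that changes who transmits strictly unprofitable.

**Observation 1.** *If $C_p\ge L_1/M$, then $S^*(M)\le g<1$. In all cases, $S^*(M)<1+\rho\,C_b^{th}(M)$.*

Both claims follow from (4), since (1) gives $Q<gL_1=\rho gL_0$. For $P_f=P_m=0.08$, we have $\rho<1/132$.

## V. Attack-Prevention Mechanism: Indirect Punishments

An *indirect mechanism* makes no payments. It chooses each slot's protocol according to past transcripts and collisions. The attackers maximize their expected discounted reward.

### A. Exact Prevention with a Linear Horizon

Call an indirect mechanism *lossless* if it implements the OR-rule in every slot when all SUs are honest. Call it *$\beta$-safe* if, after every history, its protocol announces $\mathcal H_0$ on a busy channel with probability at most $\beta$ when followed honestly.

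We propose the following *blind-access mechanism*, with a length $T\in\{1,2,\dots,\infty\}$.

- In a normal slot, the center uses the OR-rule.
- A collision after $\mathcal H_1$ in a normal slot triggers $T$ punishment slots. In each of them, the center collects no reports and announces $\mathcal H_0$ independently with probability $\beta$. Normal operation then resumes.

**Theorem 2.** *Assume (1). Let $1\le M<N$, $P_m^N\le\beta\le1$ and $K=\beta(1-P_I)C_p$.*

*(a) The blind-access mechanism is lossless and $\beta$-safe. It is $M$-proof if $(K-1)\sum_{s=1}^T\delta^s\ge gL_0$. In particular, for $K>1$ and $T=\infty$, it suffices that*
$$h\ge\frac{gL_0}{K-1}.$$

*(b) Every lossless, $\beta$-safe, $M$-proof indirect mechanism requires*
$$h\ge\frac{gL_0}{K+v}.$$

Appendix B contains the proof. For fixed $\beta,P_I,P_f,P_m$, condition (1) makes $K$ exponentially large in $N$, so the ratio of the two bounds tends to $1$. Since $L_0/C_p<N/\rho$, we obtain the following.

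**Observation 2.** *If $K\ge2$, a horizon $h\ge 2(N-1)/(\rho\beta(1-P_I))$ prevents the attacks of every coalition of fewer than $N$ SUs.*

In the example of Table I, $\delta=0.999$ and $T=310$ suffice.

The mechanism also covers cases in which termination fails for every $\delta$. Change that example to $M=10$ and $C_p=6\times10^8$. Then (1) holds, but $a\approx0.0235$ exceeds $v\approx0.0216$, so termination benefits the attackers. Theorem 2 still needs only $h\ge265$.

The punishment is never triggered under honest behavior. If triggered, it exposes the PU to more collisions, and it relies on the SUs remaining liable for $C_p$. Some extra exposure is necessary: for $\beta=P_m^N$, part (b) gives the exponential bound $h\ge Ng/((1-P_I)P_m^N)$.

### B. Approximate Prevention by Termination

Suppose now that ending collaboration is the only acceptable punishment. A *termination mechanism* assigns a stopping probability to each history of reports and collisions. Until it stops, it applies the OR-rule to the reports. Afterwards, the honest SUs neither report nor transmit.

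Fix a set of $M$ attackers. Let $H$ be an SU's discounted reward when everyone is honest, and let $U$ be the attackers' optimal reward. Define the *attack gain* $A=U-H$ and the *honest loss* $B=V-H$. Both are nonnegative. A slot before termination is *stolen* if the attackers transmit on an idle channel after $\mathcal H_1$.

Our *credit mechanism* uses the parameters
$$\eta=\min\Big\{g,\ \frac{C_p}{L_1}-\frac1M\Big\},\qquad b=g+\eta,\qquad p=\frac{b}{h(v-a)} .$$
Let $J_t=1$ if slot $t$ has announcement $\mathcal H_0$ and no collision, and let $J_t=0$ otherwise. Starting from $X_0=0$, the center computes a credit and a shortfall:
$$X_{t+1}=(X_t+J_t-q)^+,\qquad R_t=(q-X_t-J_t)^+ .$$
It stops after slot $t$ with probability $pR_t$.

**Theorem 3.** *Assume (1).*

*(a) Suppose $C_p>L_1/M$ and $h(v-a)\ge2g$. The credit mechanism satisfies*
$$A\le B\le\Delta:=\frac{2gv}{v-a}\sqrt{\frac q{1-\delta}} .$$
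*Under any strategy that earns at least $H$, the expected discounted number of stolen slots is at most $\Delta/\eta$.*

*(b) Suppose $2(1-\delta)\le P_fq$ and $h\le gL_0/2$. Every termination mechanism satisfies*
$$A+B\ge\min\Big\{\frac V2,\ \frac g{100}\sqrt{\frac{P_fq}{1-\delta}}\Big\}.$$

Appendix C contains the proof. The relative error is $\Delta/V=2g\sqrt{q(1-\delta)}/(v-a)$, which does not contain the factor $L_0$ of (3).

**Observation 3.** *If $a=0$ and the hypotheses of both parts hold, the infimum of $A+B$ is $\min\{V,\ g\sqrt{q/(1-\delta)}\}$ up to a factor depending only on $P_f$.*

Here the upper bound $V$ comes from stopping at once.

## VI. Conclusions and Future Work

In the model of [1], we found the minimum span of payments that prevents all attacks. We also found, asymptotically, the minimum horizon for lossless prevention under a fixed cap on missed detections. The lower bounds identify what each improvement costs. Smaller fines require payments under honest behavior, and lossless prevention with a short horizon requires a threat of additional interference.

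Two questions remain open here.

- We assumed a reliable control channel. With errors, honest SUs can trigger a punishment, and the best choice of $\beta$ and $T$ is unknown.
- We assumed equal transmission rates. With unequal rates, a coalition may gain by silencing its slower members, which our mechanisms do not address.

## Appendix

### A. Proof of Theorem 1

*1) Achievability.* Let the four payments, in the order of Table II, be $x,y,0,-f$, with $x\ge0$. Consider at least $M$ attackers who know $D$, and let $L$ be their posterior odds. Multiply their expected reward by $1+L$. There are three possibilities.

- After $\mathcal H_0$, the result is at most $\sigma(L)=L(1/N+x)+y-C_p$, with equality if all attackers transmit.
- After $\mathcal H_1$, it is $0$ if they all wait.
- After $\mathcal H_1$, it is at most $\gamma(L)=L/M-C_p-f$ if some of them transmit.

Both $\sigma$ and $\gamma$ increase with $L$. Hence the mechanism is $M$-proof if
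$$\sigma(L_0)\ge\max\{0,\gamma(L_0)\},\qquad \sigma(L_1)\le0,\qquad\gamma(L_1)\le0. \tag{5}$$

If $Q\ge0$, Table II gives $\sigma(L)=\gamma(L)=(L-L_1)/M$, so (5) holds. The span is $g+Q$, which equals $S^*$ because $G\ge1$.

If $Q<0$, then $gL_0/(1+L_0)\le S^*<g$. Thus $0\le y\le x$, and the span is $S^*$. Moreover,
$$\sigma(L_0)=\gamma(L_0)=\frac{L_0}M-C_p>0,\qquad \sigma(L_1)=Q+G(g-S^*)\le0,\qquad \gamma(L_1)=Q<0 .$$

Finally, $x=y=0$ and $f=gL_0$ also satisfy (5), by (1). This choice makes no payments under honest behavior.

*2) Lower bound.* We first show that no protocol can always hide the other SUs' decisions.

**Lemma 1.** *For every public protocol implementing the OR-rule, there are an SU $j$ and a partial transcript $u$ such that, under honest behavior, $\Pr(u\mid D)>0$ exactly when $D\in\{0,e_j\}$.*

*Proof.* For every partial transcript, $\Pr(u\mid D)=c(u)\prod_i c_i(u,D_i)$. Here $c_i$ is the product of the probabilities of SU $i$'s messages, and $c$ is the corresponding product for the center.

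Fix a complete transcript $u^*$ that is possible under $D=0$. It ends in $\mathcal H_0$, so it is impossible under each $e_i$. Hence $c_i(u^*,1)=0$ for all $i$. Along $u^*$, each factor $c_i(\cdot,1)$ starts at $1$, changes only when $i$ speaks, and stays zero once it vanishes. Let $j$ be the SU whose factor vanishes last, and let $u$ be the prefix just before this happens. ∎

Take an $M$-proof mechanism of span $S$, and $M$ attackers that include $j$. At $u$, they know whether $D=0$ or $D=e_j$. Given $D$, the messages are independent of the channel, so their odds are $L_0$ or $L_1$, respectively.

SU $j$ can continue as if $D_j=0$, which leads to $\mathcal H_0$, or as if $D_j=1$, which leads to $\mathcal H_1$. Let $x$ and $y$ be the expected payments per attacker for the first continuation, without and with a collision. Define $z$ and $w$ likewise for the second. Any two of these numbers differ by at most $S$.

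None of the following deviations may be profitable: claiming $D_j=1$ and transmitting when $D=0$; claiming $D_j=0$ and transmitting when $D=e_j$; and reporting truthfully but transmitting when $D=e_j$. In order, these give
$$L_0(x-z)+(y-w)\ge gL_0, \tag{6}$$
$$L_1(x-z)+(y-z)\le gL_1-Q, \tag{7}$$
$$z-w\ge Q. \tag{8}$$

Inequality (6) gives $S\ge gL_0/(1+L_0)$. Subtracting (7) from (6) gives
$$G(x-z)+(z-w)\ge gG+Q .$$
The left side equals $(G-1)(x-z)+(x-w)$, which is at most $GS$. So $S\ge g+Q/G$. It also equals $G(x-w)-(G-1)(z-w)$, which is at most $GS-(G-1)Q$ by (8). So $S\ge g+Q$. This proves (4).

If there are no payments under honest behavior, then $x=y=z=0$, and (6) gives $S\ge gL_0$. ∎

### B. Proof of Theorem 2

*(a)* Honest SUs never trigger the punishment, so the mechanism is lossless. It is $\beta$-safe because $\beta\ge P_m^N$.

Fix any strategy of at least $M$ attackers. In a normal slot, condition on the past, on $D$, and on their actions. Let $\pi$ be the conditional idle probability. By (1), the honest reward given $D$ is
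$$r(D)=\max\{0,\ \pi/N-(1-\pi)C_p\},$$
and $\mathbb E\,r(D)=v$. Unless the attackers transmit after $\mathcal H_1$, they earn at most $r(D)$. If they do, they earn at most
$$r(D)+g\pi\le r(D)+gL_0(1-\pi),$$
and they trigger the punishment with probability $1-\pi$.

In a punishment slot, their rate is at most $1$, and a collision occurs with probability at least $\beta(1-P_I)$. So their expected reward is at most $1-K$.

Whether slot $t$ is normal is independent of that slot's decisions, and $v>0$. Summing over slots, their discounted reward is at most
$$V+\sum_{t\ge0}\delta^t\Pr(\text{trigger in slot }t)\Big(gL_0-(K-1)\sum_{s=1}^T\delta^s\Big)\le V .$$
Honest behavior earns exactly $V$.

*(b)* Apply Lemma 1 to the first slot, and take $M$ attackers that include $j$. When $u$ is reached and $D=0$, let $j$ continue as if $D_j=1$, and let the attackers transmit. They behave honestly at all other times.

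If the channel is idle, they gain $g$ in this slot. The public history is then one that arises under honest behavior with $D=e_j$. By losslessness, their future reward is unchanged.

If the channel is busy, their current reward is $-C_p$, as it would have been under honesty. By $\beta$-safety, each later slot yields at least $-K$ in expectation, in place of $v$. They therefore lose at most $h(K+v)$.

The odds of these two cases are $L_0$. The deviation is thus profitable unless $gL_0\le h(K+v)$. ∎

### C. Proof of Theorem 3

*1) Honest loss.* The hypotheses of (a) give $\eta>0$, $b\le2g$ and $0\le pR_t\le1$. By definition,
$$X_{t+1}-R_t=X_t+J_t-q. \tag{9}$$
Consider honest behavior with stopping disabled. The $J_t$ are then independent with mean $q$. Hence $\mathbb EX_{t+1}^2\le\mathbb EX_t^2+q$, and so $\mathbb EX_{t+1}\le\sqrt{q(t+1)}$. By (9) and Jensen's inequality,
$$\sum_t\delta^t\,\mathbb ER_t=(1-\delta)\sum_t\delta^t\,\mathbb EX_{t+1}\le\sqrt{\frac q{1-\delta}} .$$
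The actual mechanism stops just after slot $t$ with probability at most $p\,\mathbb ER_t$, and stopping then costs $\delta^{t+1}V$. Since $p\delta V=bv/(v-a)$, we get $B\le\Delta$.

*2) Attack gain.* Let $r_t$ be the attackers' reward in slot $t$, and let $Z_t$ indicate a stolen slot. Before termination, $r_t+bJ_t+\eta Z_t$ is at most $1/M+\eta$ if an idle channel is used. It equals $-C_p$ if a busy channel is used, and $0$ if the channel is unused.

Since $L_1(1/M+\eta)\le C_p<L_0(1/M+\eta)$, the expectation of this bound is largest when the channel is used exactly on $D=0$. Therefore
$$\mathbb E[r_t+bJ_t+\eta Z_t\mid\text{past}]\le v+bq. \tag{10}$$

Let $\Phi_t=V+bX_t$ before termination and $\Phi_t=a/(1-\delta)$ afterwards. Given the outcome of a slot before termination, the expectation of $\delta\Phi_{t+1}$ over the stopping coin is at most
$$\delta V-pR_t\,h(v-a)+bX_{t+1}=\delta V+b(X_t+J_t-q),$$
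where we used (9). Together with (10), this gives
$$\mathbb E[r_t+\eta Z_t+\delta\Phi_{t+1}\mid\text{past}]\le\Phi_t .$$
The same inequality holds after termination, by the definition of $a$. Iterating and using $\Phi_t\ge0$, we find that every strategy satisfies
$$\mathbb E\sum_t\delta^tr_t+\eta\,\mathbb E\sum_t\delta^tZ_t\le V .$$
Thus $U\le V$, which means $A\le B$. If the first term is at least $H=V-B$, then $\mathbb E\sum_t\delta^tZ_t\le\Delta/\eta$. This proves (a).

*3) Lower bound.* Put $\mu=P_fq$ and $\lambda=\sqrt{2(1-\delta)/\mu}\le1$. Let $\psi$ be the infimum of $\Psi=\sqrt A+\sqrt B$ over all termination mechanisms. Since $A+B\ge\psi^2/2$, we may assume $\psi<\sqrt V$.

Stopping at once gives $\Psi\ge\sqrt V$. Also, $A$ and $B$ are affine in the probability of stopping at once, so $\Psi$ is concave in it. The infimum is therefore approached by mechanisms that surely run the first slot. Fix $\psi'>\psi$. Since $(1-\sqrt\delta)\psi<(1-\delta)\psi'$, one such mechanism satisfies
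$$\Psi\le\psi',\qquad \Psi-\sqrt\delta\,\psi\le(1-\delta)\psi'. \tag{11}$$

After each public outcome $o$ of the first slot, the continuation is again a termination mechanism. Let $\tilde A_o$ and $\tilde B_o$ be $\delta$ times its attack gain and honest loss. With expectations taken under honest behavior,
$$A\ge\mathbb E\tilde A,\qquad B=\mathbb E\tilde B,\qquad \mathbb E\sqrt{\tilde A}+\mathbb E\sqrt{\tilde B}\ge\sqrt\delta\,\psi .$$
The differences $\sqrt A-\mathbb E\sqrt{\tilde A}$ and $\sqrt B-\mathbb E\sqrt{\tilde B}$ are nonnegative by Jensen's inequality. By (11), each is at most $(1-\delta)\psi'$. Multiply each by the corresponding sum, which is at most $2\psi'$. This yields
$$(A-\mathbb E\tilde A)+\operatorname{Var}\sqrt{\tilde A}\le\mu\lambda^2\psi'^2,\qquad \operatorname{Var}\sqrt{\tilde B}\le\mu\lambda^2\psi'^2. \tag{12}$$

Fix an attacker $j$. Let $0$ and $e$ denote the collision-free outcomes with report vectors $0$ and $e_j$. Each has probability at least $\mu$. By (12), at both outcomes $\sqrt{\tilde A}$ is within $\lambda\psi'$ of its mean, and hence is at most $2\psi'$. The same holds for $\sqrt{\tilde B}$. Thus
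$$|\tilde A_0-\tilde A_e|\le8\lambda\psi'^2,\qquad|\tilde B_0-\tilde B_e|\le8\lambda\psi'^2. \tag{13}$$

Now compare two strategies that both continue optimally after the first slot. One is honest in the first slot. In the other, when $D=0$, SU $j$ reports busy and the attackers transmit.

With probability $q$, we have $D=0$ and an idle channel. The second strategy then gains $g$ and replaces outcome $0$ by $e$. With probability $q/L_0$, we have $D=0$ and a busy channel. It then loses at most $h\le gL_0/2$, because optimal continuation rewards lie in $[0,1/(1-\delta)]$. Using $U=V+A-B$ for the continuations, we obtain
$$A-\mathbb E\tilde A\ge q\Big(\frac g2-|\tilde A_0-\tilde A_e|-|\tilde B_0-\tilde B_e|\Big).$$
With (12), (13) and $\mu\le q$, this gives $g/2\le17\lambda\psi'^2$. Let $\psi'\downarrow\psi$. Every termination mechanism then has
$$A+B\ge\frac{\psi^2}2\ge\frac g{68\lambda}\ge\frac g{100}\sqrt{\frac\mu{1-\delta}} .\qquad∎$$

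### D. Relaxation of the Assumptions on Traffic and Sensors

We keep equal rates, but allow any $C_p>0$ and any joint law for the channel states and finite-valued sensing results over time. The SUs' actions do not affect this law.

An *access policy* decides whether to use slot $t$. It may depend on all sensing results so far, the states in previously used slots, and independent coins. Let $w_t$ be $1$ if an idle channel is used, $-NC_p$ if a busy channel is used, and $0$ otherwise.

Let $W$ be the maximum of $\mathbb E\sum_t\delta^tw_t$ over access policies. A deterministic policy attains it: such policies form a compact product space on which the objective is continuous, and randomized policies are mixtures of them. The center applies an optimal deterministic policy to the reports, in place of the OR-rule. It can do so because, after $\mathcal H_0$, the presence or absence of a collision reveals the state.

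**Theorem 4.** *Let $1\le M<N$.*

*(a) Pay every SU $g$ after a collision-free $\mathcal H_0$, and fine every SU $gNC_p$ after any collision. This mechanism is $M$-proof and has span $g(1+NC_p)$.*

*(b) Suppose that, given all earlier states and sensing results, the channel is busy with probability at least $p_B$. Suppose also that, given these and the current sensing results, the idle odds are at most $\bar L$. The blind-access mechanism with $T=\infty$ is then $M$-proof whenever $h(\beta p_BC_p-1)\ge g\bar L$.*

*Proof.* Under any attack strategy, the resulting use of the channel is an access policy. Indeed, everything that the attackers and the center observe is determined by sensing results, coins, and states in used slots.

For (a), the attackers' reward including payments is at most $1/M$ if an idle channel is used. It is $-C_p-gNC_p=-NC_p/M$ after a collision, and $0$ if the channel is unused. It is therefore at most $w_t/M$, with equality under honesty. So no strategy earns more than the honest value $W/M$.

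For (b), let $\tau$ be the triggering slot, with $\delta^\infty=0$. For $t\le\tau$, the attackers' reward is at most $w_t/N+gZ_t$, where $Z_t$ indicates a transmission on an idle channel after $\mathcal H_1$. The odds bound gives $\Pr(Z_t=1,\ t\le\tau)\le\bar L\Pr(\tau=t)$.

Following this use of the channel through slot $\tau$ and then stopping is an access policy. So the terms $w_t/N$ contribute at most $W/N$. Each slot after $\tau$ yields at most $1-\beta p_BC_p$ in conditional expectation. The total is at most
$$\frac WN+\big(g\bar L-h(\beta p_BC_p-1)\big)\,\mathbb E\delta^\tau\le\frac WN ,$$
which is the honest value. ∎

The span in (a) is the smallest that works for all laws, among mechanisms that implement an optimal policy with single-slot payments. To see this, fix $N,M,C_p$ and a small $\rho$ in Theorem 1, and vary $P_I$ so that $L_1\uparrow NC_p$. Then $S^*(M)\to g(1+NC_p)$.
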